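# Sharp Iterated-Logarithm Rates of the Sigmoid Smoothing Method for Analytic Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sigmoid smoothing method for mathematical programs with complementarity constraints (MPCC) is stopped when the complementarity residual $\rho$ is small. We determine how much accuracy this guarantees for real analytic data, with no constraint qualification or second-order condition on the MPCC. Let $\ln_j$ be the $j$-fold logarithm and $l$ the number of complementarity pairs. A convergent sequence of strict local minimizers, or of isolated KKT solutions, of the subproblems lies within $O([\ln_l(1/\rho)]^{-c})$ of its limit for some $c>0$. At most one logarithm is needed for each sigmoid that saturates. The optimal value over a ball converges to its limit at the rate $O([\ln_{l-1}(1/\alpha)]^{-c})$ in the smoothing parameter $\alpha$. Neither number of logarithms can be lowered. The first is attained by the unique global minimizers of a quartic objective under MPCC-LICQ, even with a strictly complementary limit and an exponentially small residual. The second is attained by a quadratically constrained problem that has a unique solution and violates MPCC-MFCQ.

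**Key words:** *complementarity constraints, sigmoid smoothing, convergence rate, stopping criterion, Hardy field*

**Mathematics Subject Classification:** *90C30, 90C33, 03C64*

## 1 Introduction

Consider the MPCC

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0, \tag{1.1}$$

where $x\in\mathbb R^n$ and $G,H$ take values in $\mathbb R^l$, $l\ge1$. A smoothing method replaces each condition $0\le a\perp b\ge0$ by an equation depending on a parameter $\alpha>0$. Facchinei, Jiang and Qi [9] use

$$\sqrt{(a-b)^2+4\alpha^2}=a+b. \tag{1.2}$$

He, Shen and Zhang [14] use the integrated sigmoid of Chen and Mangasarian [5], which gives

$$b-\alpha\ln\bigl(1+e^{-(a-b)/\alpha}\bigr)=0. \tag{1.3}$$

Related log-exponential equations are studied in [3, 15, 19].

One aim of [14] is to dispense with nondegeneracy assumptions. Its algorithm measures accuracy by the residual $\rho(x)=\|\min\{G(x),H(x)\}\|$, denoted there by $l_k$, and its experiments often give much smaller residuals for (1.3) than for (1.2). This suggests a question. *Without nondegeneracy, how close to its limit must an iterate with a small residual be?*

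The published rates that we know for regularized and smoothed MPCCs are powers of the parameter. Those of Ralph and Wright [16] and Bouza and Still [4] assume constraint qualifications and second-order sufficient conditions. For central paths, Graña Drummond and Peterzil [12] obtained convergence from o-minimality, and Basu and Mohammad-Nezhad [1, 2] obtained worst-case power rates for polynomial data. For (1.2) with analytic data, a bounded branch of isolated solutions has a Puiseux expansion, so it also converges at a power rate.

The sigmoid behaves differently. Put $\ln_0t=t$ and $\ln_{j+1}t=\ln(\ln_jt)$. For analytic data we prove the bounds below, each with a problem-dependent $c>0$. The first two concern convergent sequences of strict local minimizers or isolated KKT solutions.

| Error | Upper bound, up to a constant | Number of logarithms attained in |
|---|---|---|
| Distance to the limit | $[\ln_l(1/\rho)]^{-c}$ and $[\ln_l(1/\alpha)]^{-c}$ | Theorem 4.1(i) |
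| The same, if some pair is not biactive at the limit | $[\ln_{l-1}(1/\alpha)]^{-c}$ | Theorem 4.1(ii) |
| Optimal value over a ball, minus its limit | $[\ln_{l-1}(1/\alpha)]^{-c}$ | Theorem 4.3 |

That *some* finite number of logarithms suffices follows from the exponential boundedness of $\mathbb R_{\mathrm{an,exp}}$ [7, 8]. Bounds with one logarithm for each member of a Pfaffian chain are also known [11, 13], and the smoothed problem contains $2l$ exponentials. Our upper bounds use tools from that theory, namely Rosenlicht's rank argument [17] and the valuation inequality originating with Wilkie [18]. What we add is the exact count, the saving of one further logarithm for optimal values, and the examples showing that the counts are attained.

Section 2 fixes the notation and the cited facts. Section 3 proves the upper bounds, and Section 4 proves their sharpness. Section 5 evaluates one example, and Section 6 concludes.

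## 2 Preliminaries and the Smoothing Method

The smooth subproblem of [14] is

$$(P_\alpha)\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad \Phi(x,\alpha)=0,$$

where $\Phi_i=-\alpha\ln(e^{-G_i/\alpha}+e^{-H_i/\alpha})$. Its feasible set is denoted by $\mathcal F_\alpha$. On $\mathcal F_\alpha$ we have

$$\xi_i:=e^{-G_i/\alpha},\quad \eta_i:=e^{-H_i/\alpha},\quad \xi_i+\eta_i=1,\quad \nabla_x\Phi_i=\xi_i\nabla G_i+\eta_i\nabla H_i .$$

Equation (1.3) can be written as $b=\alpha\psi(a/\alpha)$, where

$$\psi(t)=-\ln(1-e^{-t}).$$

The function $\psi$ is a decreasing convex involution of $(0,\infty)$ that fixes $\ln2$, and

$$\psi(t)\sim e^{-t}\ \ (t\to\infty),\qquad \psi(t)=\ln(1/t)+O(t)\ \ (t\to0). \tag{2.1}$$

Hence $0<\min\{G_i,H_i\}\le\alpha\ln2$ on $\mathcal F_\alpha$. Besides $\rho$, we use the smallest slack $\sigma(x)=\min_i\min\{G_i(x),H_i(x)\}$.

An index $i$ is *biactive* at $\bar x$ if $G_i(\bar x)=H_i(\bar x)=0$. Consider the gradients of those $g_i,h_i,G_i,H_i$ that vanish at $\bar x$. MPCC-LICQ says that they are linearly independent. MPCC-MFCQ says that they satisfy no nontrivial linear relation in which the $\nabla g_i$ have nonnegative coefficients.

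**Definition 2.1.** Along a sequence or curve of points $x\in\mathcal F_\alpha$ with $\alpha\to0$, the index $i$ is *saturated* if $\liminf\min\{\xi_i,\eta_i\}=0$. Equivalently, $\max\{G_i,H_i\}/\alpha$ is unbounded.

Every index that is not biactive at the limit is saturated. For biactive indices, the absence of saturation is the analogue of asymptotic weak nondegeneracy [10]. In [14, Lemma 2.8(3)] it is arranged by choosing $\alpha_k$ after $x_k$. That choice is unavailable when $x_k$ solves $(P_{\alpha_k})$, and we do not use it.

We call a set or function *subanalytic* if it is globally subanalytic, and *definable* if it is definable in $\mathbb R_{\mathrm{an,exp}}$. An analytic function restricted to a compact ball in its domain is subanalytic. Subanalytic objects, as well as $\exp$ and $\ln$, are definable. We use the following standard facts [7, 8].

- Both classes are o-minimal and are closed under first-order constructions, including differentiation.
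- Subanalytic sets and functions admit finite analytic cell decompositions. Subanalytic maps do not raise dimension, and the boundary of a subanalytic subset of $\mathbb R^d$ has dimension less than $d$.
- The germs at $0^+$ of definable functions of $\alpha$ form a Hardy field $\mathcal H$. Each germ is $C^1$, has a constant sign, and has a limit in $[-\infty,\infty]$. In particular, l'Hôpital's rule applies to any two unbounded germs.

**Definition 2.2.** Nonzero germs $u_1,\dots,u_d\in\mathcal H$ are *dependent* if $\prod_j u_j^{k_j}$ has a finite nonzero limit for some integers $k_j$, not all zero. Otherwise they are *independent*.

The next lemma is the valuation inequality for $\mathbb R_{\mathrm{an}}$; see [7, Section 3] and [6, Section 5].

**Lemma 2.3.** *Let $u_1,\dots,u_d\in\mathcal H$ be nonzero. If the curve $(u_1,\dots,u_d)$ lies, for small $\alpha$, in a subanalytic set of dimension less than $d$, then $u_1,\dots,u_d$ are dependent.*

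## 3 Convergence Analysis

Throughout this section, $B$ is a closed ball, and $f,g,h,G,H$ are real analytic on a neighbourhood of $B$. The set $\mathcal S_\alpha$ is one of the following: $\mathcal F_\alpha\cap B$, the KKT solutions of $(P_\alpha)$ in $B$, or its Fritz John points in $B$.

**Lemma 3.1.** *Let $x(\alpha)\in\mathcal S_\alpha$ be a definable curve with at most $s$ saturated indices, where $s\le l$. Let $\varphi_1,\dots,\varphi_N$ be subanalytic functions. Suppose that, for all small $\alpha$, the point $x(\alpha)$ is a strict local minimizer of $(\varphi_1,\dots,\varphi_N)$ on $\mathcal S_\alpha$ in the lexicographic order. Let $K\subset\mathcal H$ be the field of germs $u(\alpha,x(\alpha))$ with $u$ subanalytic.*

*Then $K$ is closed under differentiation, and any $s+2$ nonzero elements of $K$ are dependent.*

*Proof.* After exchanging $G_i$ and $H_i$ where necessary, we have $H_i\le G_i$ along the curve. After renumbering, there is $R$ such that $G_i\le R\alpha$ along the curve for $i>s$. Put $t_i=1-e^{-H_i/\alpha}$. Let $Z$ be the set of $(\alpha,x)\in(0,1)\times B$ satisfying:

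- $g(x)\le0$, $h(x)=0$, and $0<H_i(x)\le\alpha\ln2$ for all $i$;
- $0\le G_i(x)\le R\alpha$ and $e^{-G_i(x)/\alpha}=t_i$ for $i>s$;
- the multiplier rule defining $\mathcal S_\alpha$, if there is one, with $t_i\nabla G_i+(1-t_i)\nabla H_i$ in place of $\nabla_x\Phi_i$.

Exponentials are evaluated here only on compact intervals. Thus $Z$ and the restrictions of the $t_i$ to $Z$ are subanalytic. Define

$$\chi_i=G_i/\alpha+\ln t_i\quad(1\le i\le s),\qquad \Xi=(\alpha,\chi_1,\dots,\chi_s).$$

If $(\alpha,x)\in Z$ and all $\chi_i$ vanish, then $x\in\mathcal S_\alpha$. The curve $\gamma(\alpha)=(\alpha,x(\alpha))$ consists of such points. Although $\chi_i$ need not be subanalytic, its differential $d(G_i/\alpha)+dt_i/t_i$ is.

Choose a subanalytic set $Y\subset Z$ of least dimension $d$ that contains $\gamma(\alpha)$ for all small $\alpha$. In any finite subanalytic partition of $Y$, one piece contains the germ of $\gamma$, and this piece has dimension $d$. We may therefore take $Y$ to be an analytic cell, and we have the following principle.

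> **(S)** A subanalytic condition that holds along $\gamma$ holds on all of $Y$, once $Y$ is replaced by a relatively open subcell containing the germ of $\gamma$.

Shrinking $Y$ in this way, we may assume that the $\varphi_j$ are analytic on $Y$ and that $\Xi|_Y$ has constant rank. Its fibres are then manifolds with tangent spaces $\ker d\Xi$. The fibre through $\gamma(\alpha)$ lies in $\{\alpha\}\times\mathcal S_\alpha$.

Suppose that $\varphi_1,\dots,\varphi_{j-1}$ are locally constant on the fibres. Then $\varphi_j$ has a local minimum at $\gamma(\alpha)$ on the fibre through that point. So $d\varphi_j$ vanishes on $\ker d\Xi$ along $\gamma$, and by (S) it does so on $Y$. By induction, all the $\varphi_j$ are locally constant on the fibres.

Since the minimum is strict, the fibres must have dimension zero. Hence **$\Xi|_Y$ is an immersion**, and $d\le s+1$. The image of $Y$ under any subanalytic map has dimension at most $s+1$, so Lemma 2.3 gives the dependence assertion.

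Finally, $\gamma'(\alpha)$ is the unique tangent vector $v$ to $Y$ at $\gamma(\alpha)$ with $d\Xi(v)=(1,0,\dots,0)$. This description is subanalytic in the base point. Given a subanalytic $u$, shrink $Y$ so that $u$ is analytic on it. Then $(u\circ\gamma)'=du(v)$ belongs to $K$. □

The next lemma is a variant of Rosenlicht's argument [17].

**Lemma 3.2.** *Let $K$ be as in Lemma 3.1, let $u,y\in K$ tend to $+\infty$, and put $\ell_j=\ln_ju$. Then one of the following holds.*

*(a) $s\ge1$, and $y\ge\ell_{s-1}^{\,c}$ for some $c>0$.*

*(b) $K$ contains germs $w_j\sim\ell_j$ for $0\le j\le s$. Every positive element of $K$ is asymptotic to a constant times $\prod_{j=0}^s\ell_j^{q_j}$ with rational $q_j$. Moreover, $y\sim C\ell_s^{\,q}$ with $C>0$ and rational $q>0$.*

*Proof.* Suppose that (a) fails. If $s\ge1$, this means $\ln y=o(\ell_s)$. The derivation $Dv=v'/u'$ maps $K$ to itself, and $D\ell_j=1/(\ell_0\cdots\ell_{j-1})$.

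Take $w_0=u$, and suppose that $w_0,\dots,w_{j-1}$ have been found, where $1\le j\le s$. For $v\in K$ tending to $+\infty$, define

$$v^*=\frac{v}{w_0\cdots w_{j-1}\,Dv}\in K,\qquad\text{so that}\qquad v^*\sim\frac{D\ell_j}{D\ln v}.$$

We have $v^*\le\ell_j^2$. Otherwise $D\ln v\le2D\ell_j/\ell_j^2$, and integration would make $\ln v$ bounded. L'Hôpital's rule gives

$$\lim v^*=\lim\frac{\ell_j}{\ln v},\qquad \lim\frac{v^*}{\ell_j}=\lim\frac{\ell_{j+1}}{\ln v}.$$

Apply these facts three times. Since $\ln y=o(\ell_j)$, we get $y^*\to\infty$ and $y^*\le\ell_j^2$. It follows that $\ell_j/3\le y^{**}\le\ell_j^2$, and then that $\lim y^{***}/\ell_j\in[1/2,1]$. A constant multiple of $y^{***}$ serves as $w_j$.

The germs $w_0,\dots,w_s$ are independent, while any $s+2$ nonzero elements of $K$ are dependent. This gives the monomial form of every positive element. For $y$ it reads $\ln y=\sum_j q_j\ell_{j+1}+O(1)$. If $s\ge1$, then $\ln y=o(\ell_s)$ forces $q_j=0$ for $j<s$. Finally, $q_s>0$ because $y\to\infty$. □

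**Theorem 3.3.** *Let $\alpha_k\to0$ and $x_k\to\bar x$, where each $x_k$ is a strict local minimizer or an isolated KKT solution of $(P_{\alpha_k})$. Suppose that the data are analytic near $\bar x$, and let $s\le l$ be the number of saturated indices. Let $\tau_k$ be any one of the three sequences $\alpha_k$, $\rho(x_k)$, $\sigma(x_k)$.*

*(i) There are $C,c>0$ such that, for large $k$,*
$$\|x_k-\bar x\|\le C\,[\ln_s(1/\tau_k)]^{-c}.$$

*(ii) If some index is not biactive at $\bar x$, then $s\ge1$ and, for suitable $C,c>0$ and large $k$,*
$$\|x_k-\bar x\|\le C\,[\ln_{s-1}(1/\alpha_k)]^{-c}.$$

*(iii) The sequence splits into finitely many subsequences. Along each of them, either $\|x_k-\bar x\|\sim C[\ln_s(1/\tau_k)]^{-q}$ with $C>0$ and rational $q>0$, or $s\ge1$ and (i) holds with $s-1$ in place of $s$.*

*Proof.* Take $B$ centred at $\bar x$. The pairs $(\alpha,x)$ for which $x\in\operatorname{int}B$ is a strict local minimizer of $(P_\alpha)$ form a definable set. Its fibres over $\alpha$ are countable, and hence finite. The same is true for isolated KKT solutions. For small $\alpha$, each of these two sets is thus a finite union of definable curves.

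Consider one such curve $x(\alpha)$ that contains infinitely many of the pairs $(\alpha_k,x_k)$. Definable germs have limits, so $x(\alpha)\to\bar x$, and at most $s$ indices are saturated along the curve. Lemma 3.1 applies, with $\varphi_1=f$ on $\mathcal F_\alpha\cap B$ in the first case and with $\varphi_1=0$ on the KKT set in the second.

We have $x(\alpha)\ne\bar x$, since $\sigma(x(\alpha))>0=\sigma(\bar x)$. Lemma 3.2 with $u=1/\tau$ and $y=1/\|x(\alpha)-\bar x\|$ now gives (iii), and (i) follows.

If some index is not biactive, then (2.1) gives $\sigma(x_k)\le e^{-\delta/\alpha_k}$ for some $\delta>0$ and all large $k$. So (ii) follows from (i) with $\tau_k=\sigma(x_k)$. □

Some form of isolation is necessary, since a variable that does not occur in the problem can converge arbitrarily slowly. Without isolation, the rate still holds for the nearest KKT solution.

**Corollary 3.4.** *Let $\bar x$ be a limit of KKT solutions of $(P_{\alpha_k})$ with $\alpha_k\to0$. Suppose that the data are analytic near $\bar x$ and that MPCC-MFCQ holds at $\bar x$. Then there are $C,c>0$ such that, for every small $\alpha$, problem $(P_\alpha)$ has a KKT solution within $C[\ln_l(1/\alpha)]^{-c}$ of $\bar x$.*

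*Proof.* Let $\mathcal S_\alpha$ be the compact set of Fritz John points in a ball $B$ centred at $\bar x$. By o-minimality it is nonempty for all small $\alpha$. Let $x(\alpha)$ minimize $(\|x-\bar x\|^2,x_1,\dots,x_n)$ lexicographically on it. This curve is definable and tends to $\bar x$. Lemmas 3.1 and 3.2 with $s=l$ give the rate.

Suppose that the multiplier of $f$ vanished along a sequence $\alpha\to0$. Normalize the other multipliers and pass to a convergent subsequence. The limiting weights satisfy $\bar\xi_i+\bar\eta_i=1$, with $\bar\xi_i=0$ if $G_i(\bar x)>0$ and $\bar\eta_i=0$ if $H_i(\bar x)>0$. We obtain a nontrivial relation that MPCC-MFCQ excludes. Hence $x(\alpha)$ is a KKT solution for small $\alpha$. □

For optimal values, one logarithm can be saved. The proof uses the fact that $f,g,h,G,H$ do not depend on $\alpha$, together with the following derivative estimate.

**Lemma 3.5.** *Let $Y$, $d$ and $\gamma$ be as in the proof of Lemma 3.1, and let $u_1,\dots,u_d\in K$ be positive and independent. After shrinking $Y$, they form a coordinate system on $Y$. For every positive $v\in K$, the derivatives $\partial\ln v/\partial\ln u_j$ are bounded along $\gamma$.*

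*Proof.* Put $u=(u_1,\dots,u_d)$, and shrink $Y$ so that $u$ and $v$ are analytic and positive on it. If $du$ were singular along $\gamma$, then (S) would give $\dim u(Y)<d$, contrary to Lemma 2.3. So we may assume that $u$ is a local diffeomorphism. Its fibres are finite, and a further partition makes it injective.

By Lemma 2.3, the germs $u_1,\dots,u_d,v$ are dependent. Thus $v=F(u)\prod_j u_j^{q_j}$, where the $q_j$ are rational and $F$ is a subanalytic, analytic function on $u(Y)$ that tends to a limit $F_0>0$ along $\gamma$. It suffices to bound $u_j\partial_jF$.

Suppose that $|u_j\partial_jF|\to\infty$. Then $u(\gamma(\alpha))$ lies, for small $\alpha$, in the open subanalytic set

$$U=\{u\in u(Y):\ |F-F_0|<1,\ |u_j\partial_jF|>3\}.$$

Multiply the coordinate $u_j$ by $\lambda$, and let $\lambda$ increase from $1$ to $2$. If the point stayed in $U$, then $F$ would change by more than $3\ln2>2$, which is impossible. So the point first meets $\partial U$ at a definable value $\lambda(\alpha)\in(1,2]$. The germs $u_1,\dots,\lambda u_j,\dots,u_d$ are still independent, but they lie in a subanalytic set of dimension less than $d$. This contradicts Lemma 2.3. □

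**Theorem 3.6.** *Let the data be analytic near a closed ball $B$, and suppose that $\mathcal F_\alpha\cap B\ne\emptyset$ for arbitrarily small $\alpha$. Then*
$$V(\alpha)=\min\{f(x):x\in\mathcal F_\alpha\cap B\}$$
*is defined for all small $\alpha$ and has a finite limit $\bar V$. There are $C,c>0$ such that, for small $\alpha$,*
$$|V(\alpha)-\bar V|\le C\,[\ln_{l-1}(1/\alpha)]^{-c}.$$

*Proof.* The first assertions follow from compactness and o-minimality. Let $x(\alpha)$ minimize $(f,x_1,\dots,x_n)$ lexicographically on $\mathcal F_\alpha\cap B$. Apply Lemma 3.1 with $s=l$, keeping the notation of its proof, and put $\ell_j=\ln_j(1/\alpha)$.

Suppose that the bound fails. Choose the sign in $r=\pm(f-\bar V)$ so that $r>0$ along $\gamma$. Case (b) of Lemma 3.2 must hold for $u=1/\alpha$ and $y=1/r$. Hence $r\sim C\ell_l^{-q}$ with $q>0$. Since $K$ contains $l+1$ independent germs, $d=l+1$.

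*Step 1: coordinates that do not involve $\alpha$.* Each $t_i$ is a positive element of $K$. So, along $\gamma$,

$$G_i/\alpha=-\ln t_i=\sum_{j=1}^{l+1}q_{ij}\ell_j+O(1),\qquad q_{ij}\in\mathbb Q .$$

The $l\times(l+1)$ matrix $(q_{ij})$ has rank $l$. Otherwise some nontrivial integer monomial $\prod_i t_i^{k_i}$ would stay in a compact interval $I\subset(0,\infty)$ along $\gamma$. The condition

$$\prod_i t_i^{k_i}\in I\quad\text{and}\quad\sum_i k_i\chi_i=0$$

is subanalytic, so by (S) it would hold on $Y$. Then $\Xi|_Y$ would have rank at most $l$, although it is an immersion and $d=l+1$.

Row reduction now gives $l$ linear combinations of the $G_i/\alpha$ that are asymptotic to $l$ distinct members of $\{\ell_1,\dots,\ell_{l+1}\}$. By Lemma 3.2(b), no element of $K$ is asymptotic to $\ell_{l+1}$. Thus there are linear combinations $Q_1,\dots,Q_l$ of $G_1,\dots,G_l$, with constant coefficients, such that

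$$Q_j\sim\alpha\ell_j\qquad(1\le j\le l).$$

The germs $Q_1,\dots,Q_l,r$ are independent. By Lemma 3.5 they are coordinates on $Y$, and there is $M$ such that every tangent vector $v$ to $Y$ at $\gamma(\alpha)$ satisfies

$$|d\ln H_i(v)|\le M\max\bigl\{|d\ln Q_1(v)|,\dots,|d\ln Q_l(v)|,|d\ln r(v)|\bigr\}. \tag{3.1}$$

*Step 2: optimality.* Fix a small $\alpha$, and define $\Theta(\alpha',x)=\Phi(x,\alpha)$ for $(\alpha',x)\in Y$. Every point of $Y$ satisfies $x\in B$, $g\le0$ and $h=0$. Hence every zero of $\Theta$ has $x\in\mathcal F_\alpha\cap B$, and $\gamma(\alpha)$ minimizes $f$ on $\{\Theta=0\}$.

The $l+1$ covectors $df,d\Theta_1,\dots,d\Theta_l$ are therefore linearly dependent at $\gamma(\alpha)$. Since $\dim Y=l+1$, there is a tangent vector $v\ne0$ with

$$dr(v)=0,\qquad \xi_i\,dG_i(v)+\eta_i\,dH_i(v)=0\quad(1\le i\le l).$$

Normalize it by $\max_j|d\ln Q_j(v)|=1$. We have

$$\frac{\eta_iH_i}{\xi_i}=\alpha\,\frac{\eta_i\ln(1/\eta_i)}{1-\eta_i}\le\alpha,$$

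so (3.1) gives $|dG_i(v)|\le M\alpha$. Consequently $|d\ln Q_j(v)|=O(1/\ell_j)$ for every $j$. For small $\alpha$ this contradicts the normalization. □

**Remark 3.7.** Without a constraint qualification, $\bar V$ may exceed the optimal value of (1.1) over $B$. When the two agree, Theorem 3.6 bounds the true error in the optimal value.

## 4 Discussion of the Sharpness of the Rates

In this section $\ell_j=\ln_j(1/\alpha)$, and all asymptotics refer to $\alpha\to0$. On the curve (1.3), the ratio of the two weights is

$$\theta(a)=\frac{\xi}{\eta}=\frac1{e^{a/\alpha}-1}.$$

It is strictly decreasing in $a$, and

$$a=\alpha\ln(1+1/\theta),\qquad b=\alpha\ln(1+\theta),\qquad db/da=-\theta. \tag{4.1}$$

The examples recover $\alpha$ from one pair, and use each further pair to take a logarithm of the preceding output.

**Theorem 4.1.** *For every $l\ge1$ there are two MPCCs with the following properties. The objective is a quartic polynomial. The only constraints are $0\le a\perp b\ge0$ on coordinate blocks $a,b\in\mathbb R^l$, so MPCC-LICQ holds everywhere. For small $\alpha$, problem $(P_\alpha)$ has a unique global minimizer $x(\alpha)$. It satisfies the second-order sufficient condition and converges to a global minimizer $\bar x$ of the MPCC.*

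*(i) In the first problem, $\|x(\alpha)-\bar x\|\sim1/\ell_l$.*

*(ii) In the second problem, no index is biactive at $\bar x$, the residual is $\rho\sim\alpha e^{-1/\alpha}$, and $\|x(\alpha)-\bar x\|\sim1/\ell_{l-1}$.*

*In both problems, $\|x(\alpha)-\bar x\|$ has the exact order $1/\ln_l(1/\rho)$.*

*Proof.* (i) Use free variables $z,y_1,\dots,y_l$, write $y_0$ for $a_1$, and let

$$f=\tfrac12a_1^2+b_1+\sum_{i=1}^l\Bigl[(b_i-zy_{i-1})^2+(a_iy_i-z)^2\Bigr]. \tag{4.2}$$

On $\mathcal F_\alpha$, the first two terms form a function of $a_1$ with positive second derivative. Its minimizer solves $\theta(a_1)=a_1$. Thus $a_1\to0$, and (4.1) gives

$$a_1=\alpha\ln(1+1/a_1),\qquad b_1=\alpha\ln(1+a_1).$$

Taking logarithms in the first equation shows that $\ln(1/a_1)\sim\ell_1$. Hence $a_1\sim\alpha\ell_1$.

With this $a_1$, exactly one choice of the other variables makes all the squares in the sum vanish. It begins with

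$$z=b_1/a_1\sim\alpha,\qquad y_1=z/a_1\sim1/\ell_1.$$

For $i\ge2$ it continues, by (2.1), with

$$b_i=zy_{i-1},\qquad a_i=\alpha\psi(zy_{i-1}/\alpha)\sim\alpha\ell_i,\qquad y_i=z/a_i\sim1/\ell_i .$$

This point is the unique global minimizer of $(P_\alpha)$. It tends to $\bar x=0$, and $y_l$ dominates its norm. The origin solves the MPCC, because $f\ge0$ on the feasible set. Also $\alpha^2\le\rho\le\alpha$ for small $\alpha$, so $\ln_l(1/\rho)$ has the order of $\ell_l$.

To check the second-order condition, eliminate $b$. The reduced Hessian is a positive multiple of $(da_1)^2$ plus twice the sum of the squared differentials of the expressions squared in the sum in (4.2). Their Jacobian with respect to $z,y_1,a_2,y_2,\dots,a_l,y_l$ is triangular with nonzero diagonal. So the reduced Hessian is positive definite.

(ii) Use free variables $z,y_2,\dots,y_l$, write $y_1$ for $z$, and let

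$$\begin{aligned}f={}&\tfrac12(a_1-1)^2+b_1+\bigl(b_1-z(a_1-1)\bigr)^2\\&+\sum_{i=2}^l\Bigl[(b_i-b_1y_{i-1})^2+\bigl((a_i-a_1)y_i-z\bigr)^2\Bigr].\end{aligned} \tag{4.3}$$

The first two terms are minimized on $\mathcal F_\alpha$ when $\theta(a_1)=a_1-1$. Thus

$$a_1-1\sim e^{-1/\alpha},\qquad b_1=\alpha\ln a_1\sim\alpha e^{-1/\alpha}.$$

The remaining squares vanish at exactly one point. First, $z=b_1/(a_1-1)\sim\alpha$. For $i\ge2$ we have $b_i=b_1y_{i-1}$, and (2.1) gives

$$a_i-a_1=\alpha\Bigl[\psi\Bigl(\frac{b_1y_{i-1}}\alpha\Bigr)-\psi\Bigl(\frac{b_1}\alpha\Bigr)\Bigr]=\alpha\Bigl[\ln\frac1{y_{i-1}}+O(e^{-1/\alpha})\Bigr]. \tag{4.4}$$

Hence $y_i=z/(a_i-a_1)\sim1/\ell_{i-1}$. At the limit, all $a_i$ equal $1$, all other variables vanish, and $f=0$. Moreover $\rho\sim b_1$, so $\ln(1/\rho)\sim1/\alpha$. Optimality and the second-order condition follow as in (i). □

**Remark 4.2.** Every rational exponent in Theorem 3.3(iii) occurs for $s=l$. Given positive integers $p,p'$, replace $(a_ly_l-z)^2$ in (4.2) by $(a_l^py_l^{p'}-z^p)^2$, and add the bound $y_l\ge0$. The error becomes asymptotic to $\ell_l^{-p/p'}$.

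In Theorem 4.1 the solution $\bar x$ is not isolated, and the slow motion takes place close to the solution set. In the next example the solution is unique, and the objective error itself is slow. MPCC-MFCQ fails there.

**Theorem 4.3.** *For every $l\ge2$ there is an MPCC with $l$ pairs, a linear objective, constraints of degree at most two, and a unique global solution, with the following property. Each $\mathcal F_\alpha$ is a single point, this point converges to the solution, and its objective error has the exact order $1/\ell_{l-1}$. With the smoothing (1.2), the same problem has error $O(\sqrt\alpha)$.*

*Proof.* Put $s=l-1$ and consider

$$\begin{aligned}\min\ \ &y_0+\sum_{i=1}^s(a_i+y_i)\\ \text{s.t. }\ &0\le z\perp z\ge0,\qquad z=y_0^2,\qquad y_0,\dots,y_s\ge0,\\ &0\le a_i\perp b_i\ge0,\qquad b_i=zy_{i-1},\qquad a_iy_i=z\qquad(1\le i\le s).\end{aligned} \tag{4.5}$$

Feasibility forces $z=0$ and $b=0$, so the origin is the unique global solution.

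Smooth every pair by $b=\alpha\psi(a/\alpha)$, where for the moment $\psi$ is any continuous decreasing involution of $(0,\infty)$, with fixed point $\kappa$. The only feasible point is given by $z=\kappa\alpha$, $b_i=zy_{i-1}$ and

$$y_0=\sqrt{\kappa\alpha},\qquad a_i=\alpha\psi(\kappa y_{i-1}),\qquad y_i=\frac{\kappa}{\psi(\kappa y_{i-1})}. \tag{4.6}$$

For the sigmoid, (2.1) shows that $a_i$ has order $\alpha\ell_i$ and $y_i$ has order $1/\ell_i$. For (1.2) we have $\psi(t)=1/t$ and $\kappa=1$, so $a_i=y_i=\sqrt\alpha$. □

**Remark 4.4.** The loss of a power rate is the price of very small residuals. A pair with $a=1$ has residual $\alpha\psi(1/\alpha)$. Suppose that this is $O(\alpha^N)$ for every $N$. Since $\psi$ is an involution, $\psi(\varepsilon)=O(\varepsilon^{-1/N})$ as $\varepsilon\to0$, again for every $N$. By (4.6), the error in (4.5) with $l=2$ then tends to zero more slowly than every positive power of $\alpha$.

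For KKT solutions, arbitrarily many logarithms occur already with a quadratic objective and affine constraint functions.

**Theorem 4.5.** *For every $j\ge1$ there is an MPCC with a quadratic objective, whose only constraints are $2j+5$ pairs of distinct coordinates, such that each $(P_\alpha)$ has exactly one KKT solution. This solution tends to $0$, and its norm is asymptotic to $(\ln2)/\ell_j$.*

*Proof.* Use free variables $y,w$, a pair $(a_0,b_0)$, and pairs $(a_i,b_i)$ and $(a_i',b_i')$ for $1\le i\le j+2$. Set

- $u_i=a_0$ for $1\le i\le j+1$, and $u_{j+2}=y$;
- $v_1=v_{j+2}=1$, and $v_i=a_{i-1}$ for $2\le i\le j+1$.

Let

$$f=a_0+b_0+\sum_{i=1}^{j+2}\bigl[u_i(a_i-a_i')+v_i(b_i-b_i')\bigr]+w(a_{j+2}-a_{j+1}).$$

By (4.1), a feasible point is a KKT solution exactly when $f_y=f_w=0$ and $f_a=\theta(a)f_b$ for every pair $(a,b)$.

The first two equations give $a_{j+2}'=a_{j+2}=a_{j+1}$. The two pairs with index $j+2$ give $y=\theta(a'_{j+2})$ and $y+w=\theta(a_{j+2})$. Hence $w=0$.

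For $1\le i\le j+1$, the primed pair gives $a_0=\theta(a_i')v_i$. The unprimed pair gives $a_0+\Delta_i=\theta(a_i)v_i$, where $\Delta_{j+1}=-w$ and $\Delta_i=b_{i+1}-b_{i+1}'$ for $i\le j$. Since $v_i>0$ and $\theta$ is injective, descending induction gives $(a_i,b_i)=(a_i',b_i')$.

The pair with index $0$ now gives $\theta(a_0)=1$. Therefore

$$a_0=\alpha\ln2,\qquad a_i=\alpha\ln(1+v_i/a_0)\sim\alpha\ell_i\quad(1\le i\le j+1),$$

and

$$y=\theta(a_{j+1})=a_0/a_j\sim(\ln2)/\ell_j.$$

Conversely, these values satisfy all the KKT equations. Every coordinate other than $y$ is $O(\alpha\ell_1)$. □

## 5 Numerical Illustration

Take problem (4.3) with $l=3$, and the parameters $\alpha_k=10^{1-k}$ used in [14]. By (4.4), up to exponentially small terms,

$$y_2=\frac1{\ln(1/\alpha)},\qquad y_3=\frac1{\ln\ln(1/\alpha)}.$$

Both coordinates have limit zero. The table evaluates these formulas, so it describes the exact global minimizers and involves no solver error.

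| $k$ | $\alpha_k$ | $\log_{10}\rho$ | $y_2$ | $y_3$ |
|---|---|---|---|---|
| 3 | $10^{-2}$ | $-45.4$ | 0.217 | 0.655 |
| 4 | $10^{-3}$ | $-437.3$ | 0.145 | 0.517 |
| 7 | $10^{-6}$ | $-4.3\times10^{5}$ | 0.072 | 0.381 |
| 17 | $10^{-16}$ | $-4.3\times10^{15}$ | 0.027 | 0.277 |

The residual is below $10^{-45}$ at the third iteration. Bringing $y_3$ below $0.1$ takes more than $9500$ outer iterations.

## 6 Conclusions

For analytic data with $l$ complementarity pairs, the residual of the sigmoid smoothing method controls the distance of strict local minimizers and isolated KKT solutions from their limit through exactly $l$ logarithms in the worst case. MPCC-LICQ and strict complementarity do not improve this count. Optimal values over a ball require exactly $l-1$ logarithms of the smoothing parameter in the worst case.

The constants $C$ and $c$ depend on the problem, and our proofs do not estimate them. The exact count for quadratic objectives with affine constraint functions also remains open. For KKT solutions and $l\ge7$, Theorems 3.3 and 4.5 place it between $\lfloor(l-5)/2\rfloor$ and $l$.

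## References

[1] S. Basu and A. Mohammad-Nezhad, On the central path of semidefinite optimization: degree and worst-case convergence rate, arXiv:2105.06630.

[2] S. Basu and A. Mohammad-Nezhad, On the convergence of critical points on real algebraic sets and applications to optimization, arXiv:2506.20565.

[3] I. Birbil, S. Fang and J. Han, An entropic regularization approach for mathematical programs with equilibrium constraints, *Comput. Oper. Res.* 31 (2004) 2249–2262.

[4] G. Bouza and G. Still, Mathematical programs with complementarity constraints: convergence properties of a smoothing method, *Math. Oper. Res.* 32 (2007) 467–483.

[5] C.H. Chen and O.L. Mangasarian, Smoothing methods for convex inequalities and linear complementarity problems, *Math. Program.* 71 (1995) 51–69.

[6] L. van den Dries, T-convexity and tame extensions II, *J. Symbolic Logic* 62 (1997) 14–34.

[7] L. van den Dries, A. Macintyre and D. Marker, The elementary theory of restricted analytic fields with exponentiation, *Ann. of Math.* 140 (1994) 183–205.

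[8] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[9] F. Facchinei, H. Jiang and L. Qi, A smoothing method for mathematical programs with equilibrium constraints, *Math. Program.* 85 (1999) 107–134.

[10] M. Fukushima and J.S. Pang, Convergence of a smoothing continuation method for mathematical programs with complementarity constraints, in: Lecture Notes in Econom. and Math. Systems, vol. 477, 1999, pp. 99–110.

[11] A. Gabrielov and N. Vorobjov, Complexity of computations with Pfaffian and Noetherian functions, in: *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*, Kluwer, 2004, pp. 211–250.

[12] L.M. Graña Drummond and Y. Peterzil, The central path in smooth convex semidefinite programs, *Optimization* 51 (2002) 207–233.

[13] D. Grigoriev, Deviation theorems for Pfaffian sigmoids, *St. Petersburg Math. J.* 6 (1995).

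[14] S. He, T. Shen and J. Zhang, A smoothing method for mathematical programs with complementarity constraints, *Pacific J. Optim.* 16 (2020) 525–545.

[15] Y.Y. Li, T. Tan and X.S. Li, A log-exponential smoothing method for mathematical programs with complementarity constraints, *Appl. Math. Comput.* 218 (2012) 5900–5909.

[16] D. Ralph and S.J. Wright, Some properties of regularization and penalization schemes for MPECs, *Optim. Methods Softw.* 19 (2004) 527–556.

[17] M. Rosenlicht, The rank of a Hardy field, *Trans. Amer. Math. Soc.* 280 (1983) 659–671.

[18] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996) 1051–1094.

[19] H.X. Yin and J.Z. Zhang, Global convergence of a smooth approximation method for mathematical programs with complementarity constraints, *Math. Methods Oper. Res.* 64 (2006) 255–269.
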